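# THE COST OF THE TIKHONOV NORM BOUND IN GRADIENT ALGORITHMS FOR THE SPLIT FEASIBILITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Tikhonov approximations of a split feasibility problem (SFP) never exceed the minimum-norm solution in norm. We ask how much speed an algorithm loses by keeping this property. The algorithms compared are deterministic and make $n$ evaluations of the proximity function and its gradient, in dimension at least $2n+3$, for a matrix of given norm at least one. If the SFP is known to be consistent, nothing is lost. An accelerated algorithm that inverts its momentum point in a sphere keeps the norm bound, converges to the minimum-norm solution, and attains the exact optimal worst-case residual for every $n$. If the norm bound must also hold on inconsistent problems, then for all large $n$ the worst-case residual grows by at least a fixed factor greater than one. The same two conclusions hold for smooth convex minimization, according as the minimum value is known or unknown.

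**Key words:** *split feasibility problem, minimum-norm solution, accelerated gradient algorithm, oracle complexity*

**Mathematics Subject Classification:** *90C25, 90C60, 65K05*

---

## 1 Introduction

Given nonempty closed convex sets $C\subset\Re^N$, $Q\subset\Re^M$ and an $M\times N$ matrix $A$, the split feasibility problem (SFP) of Censor and Elfving [3] asks for a point $x$ such that

$$x\in C\quad\text{and}\quad Ax\in Q. \tag{1.1}$$

Byrne's CQ algorithm [2] finds some solution, and Xu [16] used Tikhonov regularization to select the solution $\tilde x$ of minimum norm. Qu and Liu [13] removed all constraints from the regularized problem. They considered the proximity function

$$f(x)=\frac12\|(I-P_C)x\|^2+\frac12\|(I-P_Q)Ax\|^2, \tag{1.2}$$

whose gradient has Lipschitz constant $L=1+\|A\|^2$, and the minimizer $x_\alpha$ of $f(x)+\frac\alpha2\|x\|^2$. Their proof that $x_\alpha\to\tilde x$ as $\alpha\to0$ uses two facts. One is that $f(x_\alpha)\to0$. The other is that $w=x_\alpha$ satisfies the *norm bound*

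$$\|w\|\le\|\tilde x\|. \tag{1.3}$$

The point $x_\alpha$, however, is only defined implicitly. This raises a question. *How small can $f(w)$ be made with $n$ evaluations of $(f,\nabla f)$ if $w$ must satisfy (1.3), and is this worse than what is possible without (1.3)?*

Without (1.3), the answer for general smooth convex functions is known. The optimized gradient method (OGM) of Drori and Teboulle [5] and Kim and Fessler [8] has worst-case gap asymptotic to $L\|\tilde x\|^2/n^2$, and Drori [4] proved it exactly optimal. It can violate (1.3) at the first step.

Several fast methods do aim at $\tilde x$. Inertial dynamics with a vanishing Tikhonov term were studied in [1], and the recent algorithms of Shehu [14] and of Li, He and Xiao [10] combine convergence to $\tilde x$ with the asymptotic accelerated rate. Bisection methods for simple bilevel problems are optimal up to logarithmic factors [17]. Closest to our question is Lan's accelerated prox-level method [9]. Run at level zero, its basic scheme gives (1.3) together with $f(w)\le2L\|\tilde x\|^2/(n+1)^2$ (see Remark 4.4). None of these results decides whether (1.3) has a cost.

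We show that the answer depends on whether the minimum value of $f$ is known. For a consistent SFP we construct points $w^n\to\tilde x$ that satisfy (1.3) and

$$f(w^n)\le\frac{L\|\tilde x\|^2}{2\tau_n^2}\le\frac{L\|\tilde x\|^2}{4n^2}, \tag{1.4}$$

where $\tau_n$ is given by a scalar recursion. Asymptotically this is one eighth of the level-method bound. If $\|A\|\ge1$ and $N\ge2n+3$, no deterministic method based on $(f,\nabla f)$ improves the first bound in (1.4), even if it ignores (1.3). With other parameters, the same algorithm attains (1.3) and exactly the OGM bound for every smooth convex function whose minimum is attained and has a known value.

In contrast, suppose that such a method must satisfy (1.3) whatever the minimum value is, with $\tilde x$ the minimum-norm minimizer of $f$. Under the same restrictions, and for all large $n$, it then loses a factor of at least $1+\eta$, where $\eta>0$ is an absolute constant.

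Our energy estimate follows the Lyapunov analysis of OGM in [12]. That convexity of $\sqrt f$ gains a factor of four was observed in continuous time by Su, Boyd and Candès [15, Section 4]. Controlling norms by half-spaces that contain the solution set goes back to Haugazeau [7]. The new devices are the inversion in Lemma 2.3 and the adaptive construction in Theorem 4.3.

Section 2 collects the inequalities we need. Section 3 presents and analyzes the algorithm, Section 4 proves the lower bounds, and Section 5 lists what remains open.

## 2 Preliminaries

Fix $L>0$. Let $\mathcal F_1$ be the class of nonnegative convex functions on $\Re^N$ that have an $L$-Lipschitz gradient and attain their minimum. Let $\mathcal F_2$ consist of those $f\in\mathcal F_1$ for which $\sqrt f$ is convex. The index $p\in\{1,2\}$ always refers to these two cases.

We write $S$ for the set of minimizers of $f$ and $\tilde x=P_S(0)$, and call $f$ *consistent* if $\min f=0$. In the case $p=1$, a known minimum value can be subtracted to make $f$ consistent.

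For the function (1.2), $\sqrt{2f(x)}$ is the distance from $(x,Ax)$ to $C\times Q$, which is convex in $x$. So, by [13, Theorem 2.5], this function belongs to $\mathcal F_2$ with $L=1+\|A\|^2$ whenever it attains its minimum.

**Lemma 2.1.** *Let $f\in\mathcal F_p$ with $L=1$. For $x\in\Re^N$ put*

$$g=\nabla f(x),\qquad y=x-g,\qquad t=\sqrt{2f(x)-\|g\|^2},$$

*and define $g',y',t'$ in the same way from $x'$. Then $t,t'$ are real, and*

$$\langle g',y-y'\rangle\le\begin{cases}\frac12(t^2-t'^2),&p=1,\\ t'(t-t'),&p=2.\end{cases} \tag{2.1}$$

*Proof.* The descent lemma gives $2f(u)\le\|u-y\|^2+t^2$ for all $u$. Taking $u=y$ shows that $t^2\ge0$. For $p=1$, (2.1) is a rearrangement of the inequality

$$f(x)\ge f(x')+\langle g',x-x'\rangle+\tfrac12\|g-g'\|^2,$$

valid for convex functions with 1-Lipschitz gradient [11, Theorem 2.1.5].

Let $p=2$ and $h=\sqrt{2f}$. Convexity of $h$ gives

$$h(x')h(u)\ge h(x')^2+\langle g',u-x'\rangle=t'^2+\langle g',u-y'\rangle,$$

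which is trivial if $h(x')=0$. Take $u=y+sg'$ with $s>0$. Then

$$t'^2+\langle g',y-y'\rangle\le\frac s2h(x')^2+\frac1{2s}h(u)^2-s\|g'\|^2\le\frac s2t'^2+\frac{t^2}{2s}.$$

The infimum of the right side over $s>0$ is $tt'$. □

If $f$ is consistent and $x=x^*\in S$, then $y=x^*$ and $t=0$ in this lemma.

We next define the parameters. Start from $\rho_0=0$. Given $\rho_k$, determine $m_k\ge0$, $b_k\ge0$ and $\rho_{k+1}$ by

$$\begin{aligned}
p=1:&\quad\rho_k=2m_k(m_k+1)=b_k(b_k+1),&\rho_{k+1}&=2(m_k+1)^2;\\
p=2:&\quad\rho_k=m_k(2m_k+1)=b_k^2,&\rho_{k+1}&=\frac{4(m_k+1)^3}{2m_k+1}.
\end{aligned} \tag{2.2}$$

Put $\mu_k=m_k+1$ and $\tau_k=b_k+1$. For $p=1$ these are the parameters of OGM. For $p=2$ we have $\tau_1=3$ and $\tau_2\approx4.52$.

**Lemma 2.2.** *If $p=1$ then $m_{k+1}\le\mu_k$, and if $p=2$ then $m_{k+1}\ge\mu_k$. In both cases $b_{k+1}\le2\mu_k$, $2\tau_n^2\ge p^2n^2$, and $2\tau_n^2/(p^2n^2)\to1$.*

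*Proof.* For $p=1$ we have $m_{k+1}=\sqrt{\mu_k^2+1/4}-1/2$. Hence $m_{k+1}\le\mu_k$, $m_k\ge k/2$ and $m_k/k\to1/2$.

For $p=2$ we have

$$m_{k+1}(2m_{k+1}+1)-\mu_k(2\mu_k+1)=\frac{\mu_k}{2\mu_k-1}\in(0,1].$$

Hence $0<m_{k+1}-\mu_k\le1/(4\mu_k)$, so $m_k\ge k$ and $m_k/k\to1$.

The remaining claims follow from $\rho_{k+1}\le4\mu_k^2$, $\rho_k\ge2m_k^2$, $\rho_k/(2m_k^2)\to1$ and $b_k\le\sqrt{\rho_k}\le\tau_k$. □

Consider the set

$$\Gamma=\{x:\ \|x\|^2\le\langle x,x^*\rangle\ \text{for all }x^*\in S\}.$$

Every point of $\Gamma$ satisfies (1.3). Since $\Gamma$ is convex and contains $0$, we have $s\Gamma+s'\Gamma=(s+s')\Gamma$ and $s\Gamma\subset s'\Gamma$ for $0\le s\le s'$.

The next lemma is the key to the algorithm. If a point lies outside the sphere of radius $\sqrt D$ about the origin, inverting it in that sphere preserves an energy inequality and compensates for its overshoot.

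**Lemma 2.3.** *Let $D\ge0$, and suppose that $\|v-x^*\|^2+D\le\|x^*\|^2$ for all $x^*\in S$. Put $z=\kappa v$, where $\kappa=\min\{1,D/\|v\|^2\}$, and $\kappa=1$ if $v=0$. Then*

(1) $\|z-x^*\|^2+D\le\|x^*\|^2$ *for all* $x^*\in S$;

(2) $rv+z\in\max\{2r,r+1\}\,\Gamma$ *for all* $r\ge0$.

*Proof.* The hypothesis says that $2\langle v,x^*\rangle\ge\|v\|^2+D$. Part (1) is clear if $\kappa=1$. Otherwise $D=\kappa\|v\|^2$, and

$$2\langle z,x^*\rangle\ge\kappa\|v\|^2+\kappa D=D+\|z\|^2,$$

which is (1).

In both cases $2\langle v,x^*\rangle\ge(1+\kappa)\|v\|^2$, so $\frac{1+\kappa}2v\in\Gamma$. It remains to check that $2(r+\kappa)\le(1+\kappa)\max\{2r,r+1\}$. For $r\ge1$ this reduces to $\kappa\le r\kappa$, and for $r\le1$ to $(1-r)(1-\kappa)\ge0$. □

## 3 Accelerated algorithm and its convergence

The algorithm below evaluates $(f,\nabla f)$ once per iteration. It needs neither $\|\tilde x\|$ nor the total number of iterations.

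**Algorithm 3.1.** Set $y^0=z^0=0$. For $k=0,1,2,\dots$, compute

$$\begin{aligned}
x^k&=\frac{m_ky^k+z^k}{\mu_k},&g^k&=\frac1L\nabla f(x^k),\\
y^{k+1}&=x^k-g^k,&t_{k+1}&=\Big(\frac2Lf(x^k)-\|g^k\|^2\Big)^{1/2},\\
v^{k+1}&=z^k-2\mu_kg^k,&z^{k+1}&=\min\Big\{1,\frac{\rho_{k+1}t_{k+1}^2}{\|v^{k+1}\|^2}\Big\}v^{k+1},
\end{aligned}$$

with $z^{k+1}=0$ if $v^{k+1}=0$. The output after $n$ evaluations is

$$w^n=\frac{b_ny^n+z^n}{\tau_n}.$$

The contraction from $v^{k+1}$ to $z^{k+1}$ takes the place of the Tikhonov term. Its strength is computed from the data.

**Theorem 3.2.** *Let $f\in\mathcal F_p$ be consistent, and use the parameters (2.2) for this $p$. Then for every $n\ge1$:*

(1) $f(w^n)\le\dfrac{L\|\tilde x\|^2}{2\tau_n^2}\le\dfrac{L\|\tilde x\|^2}{p^2n^2}$;

(2) $x^n,w^n\in\Gamma$, *and in particular* $\|w^n\|^2+\|w^n-\tilde x\|^2\le\|\tilde x\|^2$.

*Moreover $w^n\to\tilde x$. With $p=2$ and $L=1+\|A\|^2$, this applies to every consistent SFP.*

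*Proof.* Dividing $f$ by $L$, we may assume that $L=1$. Put $t_0=0$. We first prove by induction that

$$\|z^k-x^*\|^2+\rho_kt_k^2\le\|x^*\|^2\qquad\text{for all }x^*\in S. \tag{3.1}$$

This is clear for $k=0$. The updates give

$$x^*-z^k+\mu_kg^k=m_k(y^k-y^{k+1})+(x^*-y^{k+1}),$$

and therefore

$$\|v^{k+1}-x^*\|^2-\|z^k-x^*\|^2=4\mu_k\big(m_k\langle g^k,y^k-y^{k+1}\rangle+\langle g^k,x^*-y^{k+1}\rangle\big).$$

Apply Lemma 2.1 to both inner products. The first is absent when $k=0$, because $m_0=0$. For $p=1$ the right side is at most

$$2\mu_km_kt_k^2-2\mu_k^2t_{k+1}^2=\rho_kt_k^2-\rho_{k+1}t_{k+1}^2.$$

For $p=2$ it is at most

$$\begin{aligned}
4\mu_km_kt_kt_{k+1}-4\mu_k^2t_{k+1}^2&\le m_k(2m_k+1)t_k^2+\Big(\frac{4\mu_k^2m_k}{2m_k+1}-4\mu_k^2\Big)t_{k+1}^2\\
&=\rho_kt_k^2-\rho_{k+1}t_{k+1}^2.
\end{aligned}$$

So $v^{k+1}$ satisfies the hypothesis of Lemma 2.3 with $D=\rho_{k+1}t_{k+1}^2$. Part (1) of that lemma completes the induction.

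To prove (1), let $g,y,t$ be the quantities of Lemma 2.1 at $w^n$, and put $h^2=2f(w^n)=\|g\|^2+t^2$ with $h\ge0$. The definition of $w^n$ gives

$$\langle g,\tilde x-z^n\rangle+\tau_n\|g\|^2=b_n\langle g,y^n-y\rangle+\langle g,\tilde x-y\rangle.$$

For $p=1$, apply (2.1) and multiply by $2\tau_n$. By (3.1),

$$\tau_n^2h^2\le\rho_nt_n^2+2\tau_n\langle g,z^n-\tilde x\rangle-\tau_n^2\|g\|^2\le\rho_nt_n^2+\|z^n-\tilde x\|^2\le\|\tilde x\|^2.$$

For $p=2$, (2.1), the Cauchy–Schwarz inequality and (3.1) give

$$\tau_nh^2\le\langle g,z^n-\tilde x\rangle+b_nt_nt\le h\big(\|z^n-\tilde x\|^2+\rho_nt_n^2\big)^{1/2}\le h\|\tilde x\|.$$

In both cases $\tau_nh\le\|\tilde x\|$. With Lemma 2.2 this proves (1).

To prove (2), put $u^k=2m_ky^k+z^k$ and $r_k=m_{k+1}/\mu_k$. Then $u^0=0$ and

$$2\mu_ky^{k+1}=u^k+v^{k+1},\qquad u^{k+1}=r_ku^k+(r_kv^{k+1}+z^{k+1}).$$

If $p=1$, then $r_k\le1$. Lemma 2.3(2) and induction give $u^k\in(2m_k+1)\Gamma$, because $r_k(2m_k+1)+r_k+1=2m_{k+1}+1$. If $p=2$, then $r_k\ge1$, and in the same way $u^k\in2m_k\Gamma$, because $2r_km_k+2r_k=2m_{k+1}$.

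Thus $u^k\in(2m_k+1)\Gamma$ in both cases. Lemma 2.3(2) with $r=0$ gives $z^k\in\Gamma$, so $x^k=(u^k+z^k)/(2\mu_k)\in\Gamma$. Next, $s=b_{k+1}/(2\mu_k)\le1$ by Lemma 2.2, and hence

$$\tau_{k+1}w^{k+1}=su^k+(sv^{k+1}+z^{k+1})\in\big(s(2m_k+1)+s+1\big)\Gamma=\tau_{k+1}\Gamma.$$

This proves (2), whose last inequality is $\|w^n\|^2\le\langle w^n,\tilde x\rangle$ rewritten.

Finally, $\{w^n\}$ is bounded by (2). Each of its accumulation points lies in $S$ by (1) and has norm at most $\|\tilde x\|$, so it equals $\tilde x$. □

**Remark 3.3.** If one sets $z^{k+1}=v^{k+1}$, the proof of (1) remains valid and the algorithm no longer uses function values. For $p=1$ it is then OGM. The norm bound is lost: for $f(x)=\frac L2\|x-\tilde x\|^2$ one gets $w^1=\frac32\tilde x$ when $p=1$, and $w^1=\frac43\tilde x$ when $p=2$.

**Remark 3.4.** The points $x_\alpha$ can be computed in the same way, whether or not the SFP is consistent. Let $\delta=\sqrt{2f(x_\alpha)}$, and apply Theorem 3.2 with $p=2$ to $\frac12(\sqrt{2f}-\delta)_+^2$. This is half the squared distance from $(x,Ax)$ to the closed $\delta$-neighborhood of $C\times Q$. It therefore lies in $\mathcal F_2$ with the same $L$, and its minimum-norm zero is $x_\alpha$. We obtain $w^n\to x_\alpha$, $\|w^n\|\le\|x_\alpha\|$ and $\sqrt{2f(w^n)}\le\delta+\sqrt L\|x_\alpha\|/\tau_n$. The algorithm needs only the discrepancy $\delta$, not $\alpha$.

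## 4 Lower bounds

An *$n$-step method* is a deterministic rule that chooses $x^0,\dots,x^{n-1}$ successively, receives $(f(x^k),\nabla f(x^k))$ after each choice, and returns a point $w$. It knows $N$, $L$ and the class of problems, and has no other access to $f$.

Let $\mathcal G_1=\mathcal F_1$. For $p=2$, fix $\nu\ge1$ and $L=1+\nu^2$. Let $\mathcal G_2\subset\mathcal F_2$ consist of the functions (1.2) with $M=N$ and $\|A\|=\nu$ that attain their minimum.

As in [6], we smooth a maximum of affine functions whose directions are chosen in response to the queries. Let $\phi$ be the maximum of $0$ and finitely many affine functions $\ell_i$, called *pieces*. Put

$$F(x)=\min_y\Big\{\frac1p\phi(y)^p+\frac12\|y-x\|^2\Big\},$$

and let $y(x)$ be the minimizer. With the convention $0^0=1$, the optimality condition for $y=y(x)$ gives

$$y-x=-\phi(y)^{p-1}\sum_i\lambda_i\nabla\ell_i,\qquad\lambda_i\ge0,\quad\sum_i\lambda_i\le1. \tag{4.1}$$

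**Lemma 4.1.** *Let $e$ be a unit vector orthogonal to every $\nabla\ell_i$. There is $f\in\mathcal G_p$ such that*

$$f(x)=LF(x),\qquad\nabla f(x)=L(x-y(x))\qquad\text{for all }x\perp e.$$

*Every minimizer $q\perp e$ of $\phi$ minimizes $f$, and $f$ is consistent if $\phi(q)=0$.*

*Proof.* For $p=1$, $F$ is the Moreau envelope of $\phi$, and we take $f=LF$. For $p=2$, with $y$ ranging over $e^\perp$, define

$$C=\{y+se:s\ge\phi(y)\},\quad Q=\{\nu(y-se):s\ge\phi(y)\},\quad A(y+se)=\nu y+\nu^{-1}se.$$

Then $A$ is symmetric and $\|A\|=\nu$. For $x\perp e$ and $y=y(x)$ we have $P_Cx=y+\phi(y)e$ and $P_QAx=\nu(y-\phi(y)e)$. Hence $f(x)=(1+\nu^2)F(x)$, and

$$\nabla f(x)=x-y-\phi(y)e+\nu A\big(x-y+\phi(y)e\big)=(1+\nu^2)(x-y).$$

The nonnegative polyhedral function $\phi$ has a minimizer in $e^\perp$. For any such minimizer $q$ we have $y(q)=q$. So, for either $p$, $\nabla f(q)=0$ and $f(q)=L\phi(q)^p/p$. □

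Both proofs below use the following procedure. Start with $\phi=0$. At the query $x^k$, choose a unit vector $e_k$ orthogonal to $x^0,\dots,x^k$ and to $e_0,\dots,e_{k-1}$. Add to $\phi$ one piece whose gradient lies in the span of $e_0,\dots,e_k$. Then answer with $LF(x^k)$ and $L(x^k-y(x^k))$ for the current $\phi$.

By (4.1), $y(x^k)$ is orthogonal to all later $e_i$. The answer remains valid provided that no later piece exceeds, at $y(x^k)$, the current value $\phi(y(x^k))$. Indeed, the function being minimized then only increases, and is unchanged at its minimizer.

If $N\ge2n+3$, we may treat $w$ as one more query $x^n$ and still find a unit vector $e$ orthogonal to all $x^k$ and $e_k$. Lemma 4.1 then turns the final $\phi$ into a member of $\mathcal G_p$ that produces the same answers.

The first theorem shows that Theorem 3.2(1) cannot be improved, even without the norm bound. For $p=1$ it is Drori's bound [4].

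**Theorem 4.2.** *Let $n\ge1$ and $N\ge2n+3$. For every $n$-step method there is a consistent $f\in\mathcal G_p$ with $\tilde x\ne0$ and*

$$f(w)\ge\frac{L\|\tilde x\|^2}{2\tau_n^2}.$$

*Proof.* Put $a_0=1$, $a_{k+1}=(1-\frac1{2\mu_k})a_k$ for $k<n$, and $a_{n+1}=(1-\frac1{\tau_n})a_n$. At the step $k=0,\dots,n$ add the piece

$$\ell_k(y)=a_k-c_k\langle e_k,y\rangle,\qquad c_k=\Big(\frac{a_k-a_{k+1}}{a_{k+1}^{p-1}}\Big)^{1/2}.$$

For $y=y(x^k)$, (4.1) gives $\phi(y)\ge\ell_k(y)\ge a_k-c_k^2\phi(y)^{p-1}$. The function $s\mapsto s+c_k^2s^{p-1}$ is increasing and equals $a_k$ at $a_{k+1}$, so $\phi(y)\ge a_{k+1}$. Each later piece has the value $a_i\le a_{k+1}$ at $y$. Hence all answers remain valid.

The final $\phi$ is positive at $0$ and vanishes at $q=\sum_{k=0}^n(a_k/c_k)e_k$. So $f$ is consistent and $0<\|\tilde x\|\le\|q\|$. Since $w\perp e_n$,

$$F(w)\ge\min_s\Big\{\frac1p(a_n-c_ns)_+^p+\frac{s^2}2\Big\}=\begin{cases}(a_n+a_{n+1})/2,&p=1,\\ a_na_{n+1}/2,&p=2,\end{cases}$$

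where the minimum is attained at $s=c_na_{n+1}^{p-1}$.

Let $p=1$. For $k<n$, (2.2) gives $a_k^2/c_k^2=2\mu_ka_k=2\rho_{k+1}a_{k+1}-2\rho_ka_k$. Also $a_n^2/c_n^2=\tau_na_n$. Therefore

$$\|q\|^2=\tau_n(2\tau_n-1)a_n,\qquad F(w)\ge\frac{2\tau_n-1}{2\tau_n}a_n.$$

Let $p=2$. For $k<n$, (2.2) gives $a_k^2/c_k^2=(2m_k+1)a_k^2=\rho_{k+1}a_{k+1}^2-\rho_ka_k^2$. Also $a_n^2/c_n^2=b_na_n^2$. Therefore

$$\|q\|^2=b_n\tau_na_n^2,\qquad F(w)\ge\frac{b_n}{2\tau_n}a_n^2.$$

In both cases $F(w)\ge\|q\|^2/(2\tau_n^2)$. □

So the norm bound costs nothing when consistency is known. We now show that this knowledge is essential, even asymptotically.

**Theorem 4.3.** *There are absolute constants $\eta>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $N\ge2n+3$. Suppose that an $n$-step method satisfies $\|w\|\le\|\tilde x\|$ for every $f\in\mathcal G_p$, consistent or not. Then there is a consistent $f\in\mathcal G_p$ with $\tilde x\ne0$ and*

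$$f(w)\ge(1+\eta)\frac{L\|\tilde x\|^2}{p^2n^2}\ge(1+\eta)\frac{L\|\tilde x\|^2}{2\tau_n^2}.$$

The idea is to hold in reserve a further piece, a multiple of an affine function $T$, which is large at all otherwise good points of small norm. A method must either spend a fixed fraction of its queries to exclude this piece, or return a point at which it may be present.

*Proof.* Put $\sigma=\frac12\exp(-80)$. Let $\varepsilon\in(0,\sigma/6]$ be a small absolute constant, to be fixed in Step 4, and let $n$ be large in terms of $\varepsilon$. Constants in $O(\cdot)$ depend on neither $\varepsilon$ nor $n$. Define

$$a(\theta)=\theta^{-1/p},\qquad\Delta=1+n^{-1/2},\qquad J=\{j\in\mathbb Z:\sigma n\le j\le n/2\},\qquad\omega_j=\frac{a(j)}{16j}.$$

For $j\in J$ we have $\omega_j=O(a(n)/n)$.

*Step 1. The construction.* Each new direction $e_k$ defines a coordinate $\zeta(y)=\langle e_k,y\rangle/\sqrt p$. Each step will be either *ordinary* or *special*. Let $\zeta_j$ be the coordinate of the $j$-th ordinary step, read as $0$ until that step occurs, and put

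$$T(y)=\sum_{j\in J}\omega_j(1-\zeta_j(y)).$$

We maintain a number $\theta$, initially $1+\sqrt n$, the number $r$ of special steps so far, and $\beta=(1-\frac1{\sigma n})^r$. A query $x$ with new coordinate $\zeta$ is treated as follows.

- If $r<\varepsilon n$ and $\beta T(x)>a(\theta+\Delta)$, the step is special. Add the piece $\beta T(y)-\frac12a(\theta)\zeta(y)$, with $\beta$ and $T$ frozen in their current form. Then increase $\theta$ by $3/2$.
- Otherwise the step is ordinary. Add the piece $a(\theta)(1-\zeta(y))$. Then increase $\theta$ by $\Delta$.

Always $r\le\varepsilon n+1$, so $\beta\ge1/2$. When exactly $j-1\le n$ ordinary steps have occurred,

$$j\le\theta\le j+2\varepsilon n. \tag{4.2}$$

With $j'=\max\{j,\lceil\sigma n\rceil\}$ this gives $\theta\le\frac43j'$. Comparison with an integral now yields

$$\sum_{i\in J,\ i\ge j}\omega_i\le\frac3{16}a(j')\le\frac14a(\theta). \tag{4.3}$$

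This has two consequences. First, no special step occurs before some $\zeta_i$ with $i\in J$ has been introduced. So $\sigma n\le\theta\le2n$ at every special step. Second, let $q^*$ be the point in the span of the $e_k$ whose ordinary coordinates equal $1$ and whose special coordinates equal $1/2$. Then every piece is nonpositive at $q^*$.

The first step is ordinary, so $\phi(0)>0$. This gives $\tilde x\ne0$ in the consistent problems below.

*Step 2. The answers remain valid.* Consider one step. Let $y=y(x)$, and let $\theta',\beta'$ be the values after the step. We claim that

$$\phi(y)\ge a(\theta'),\qquad\text{and}\qquad\phi(y)\ge\beta'T(y)\ \text{ if the step began with }r<\varepsilon n. \tag{4.4}$$

In proving the first inequality we may assume that $\phi(y)\le a(\theta)$.

Suppose that the step is ordinary. Under this assumption (4.1) gives $\zeta(y)\le1/(p\theta)$, so

$$\phi(y)^p\ge\frac1\theta\Big(1-\frac1{p\theta}\Big)^p\ge\frac{\theta-1}{\theta^2}\ge\frac1{\theta+\Delta}.$$

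All pieces, and $T$, are nonincreasing in each coordinate. So (4.1) gives $T(y)\le T(x)$. If $r<\varepsilon n$, it follows that $\beta T(y)\le a(\theta+\Delta)\le\phi(y)$.

Suppose that the step is special. Evaluating the new piece at $y$ and using (4.1), we get

$$\beta T(y)\le\phi(y)+\frac{a(\theta)^2}{4p}\phi(y)^{p-1}. \tag{4.5}$$

The inner product of $\nabla T$ with the gradient of any piece is nonnegative and $O(a(n)^2/n)$. Indeed, for the $j$-th ordinary piece it is at most $\omega_ja(j)$ if $j\in J$, and zero otherwise. For a special piece it is at most $\sum_J\omega_j^2$. So, when $\phi(y)\le a(\theta)$, (4.1) gives $T(x)-T(y)=O(a(n)/n^2)$, and (4.5) gives

$$\begin{aligned}
\phi(y)&\ge a(\theta+\Delta)-\frac{a(\theta)}{4p\theta}-O\Big(\frac{a(n)}{n^2}\Big)\\
&=a(\theta)\Big(1-\frac{5/4+o(1)}{p\theta}\Big)\ge a(\theta+3/2).
\end{aligned}$$

In particular $\phi(y)\ge a(\theta)/2$ in every case. Then (4.5) yields $\beta T(y)\le(1+\frac1{2\theta})\phi(y)$. Since $\theta\ge\sigma n$, we get $\beta'T(y)\le\phi(y)$. This proves (4.4).

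All later coordinates vanish at $y$, so the value $T(y)$ does not change afterwards. A later ordinary piece is at most $a(\theta')$ at $y$. A later special piece is at most $\max\{0,\beta'T(y)\}$ there, and can occur only if the present step began with $r<\varepsilon n$. By (4.4), all answers remain valid.

*Step 3. The case $r\ge\varepsilon n$ after $n$ queries.* Treat $w$ as one more query, which is necessarily ordinary. The final value of $\theta$ is $n(1+\varepsilon/2+o(1))$. By (4.4) and the definition of $q^*$,

$$F(w)\ge\frac1{pn(1+\varepsilon/2+o(1))},\qquad\|q^*\|^2=pn(1-3\varepsilon/4+o(1)).$$

Since $(1+\varepsilon/2)(1-3\varepsilon/4)<1-\varepsilon/4$, we obtain $F(w)\ge(1+\varepsilon/4)\|q^*\|^2/(pn)^2$. As $\phi(q^*)=0$, Lemma 4.1 gives the result with $\eta=\varepsilon/4$.

*Step 4. The case $r<\varepsilon n$ after $n$ queries.* There have been $K=n-r\ge n/2$ ordinary steps. Let $\theta_j$ be the value of $\theta$ used in the $j$-th of them, and let $\Theta\le(1+\varepsilon)n$ be the final value of $\theta$. By (4.4), both

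$$\bar\phi=\max\{\phi,a(\Theta)\}\qquad\text{and}\qquad\hat\phi=\max\{\phi,\beta T\}$$

produce the $n$ answers already given. So the method returns the same $w$ on the two corresponding problems.

We use $\bar\phi$ to bound $\|w\|$. Put $s_j=(j/n)^{1/p}$. Let $q$ be the point in the span of the $e_k$ with ordinary coordinates

$$\zeta_j(q)=1-(\theta_j/\Theta)^{1/p}\in[0,\,1-s_j+\varepsilon]$$

and with special coordinates equal to $2\sum_J\omega_j/a(2n)=O(1)$. At $q$ the ordinary pieces equal $a(\Theta)$ and the special pieces are nonpositive. So $q$ minimizes $\bar\phi$, and the hypothesis on the method gives

$$\|w\|^2\le\|q\|^2\le p\sum_{j=1}^K(1-s_j)^2+O(\varepsilon n). \tag{4.6}$$

From now on let $F$ and $y=y(w)$ refer to $\hat\phi$. Suppose that $F(w)\le(1+\varepsilon)/(pn)$. Then

$$\hat\phi(y)\le(1+\varepsilon)a(n),\qquad\|y-w\|^2\le4/n. \tag{4.7}$$

In particular $\|y\|^2\le\|w\|^2+O(1)$. Put $d_j=\zeta_j(y)-(1-s_j)$. The $j$-th ordinary piece, together with (4.2) and (4.7), gives

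$$1-\zeta_j(y)\le(1+\varepsilon)(j/n+2\varepsilon)^{1/p},$$

and so $d_j\ge-O(\sqrt\varepsilon)$. Since $\sum_j\zeta_j(y)^2\le\|y\|^2/p$, (4.6) now yields

$$\sum_{j=1}^Kd_j^2=\sum_{j=1}^K\zeta_j(y)^2-\sum_{j=1}^K(1-s_j)^2-2\sum_{j=1}^K(1-s_j)d_j=O(\sqrt\varepsilon\,n).$$

We have $\omega_js_j=a(n)/(16j)$ and $\sum_J1/j\to80$. By the Cauchy–Schwarz inequality,

$$T(y)=\sum_{j\in J}\omega_j(s_j-d_j)\ge a(n)\big(5-o(1)-O(\varepsilon^{1/4})\big).$$

Fix $\varepsilon$ so small that the right side is at least $4a(n)$ for large $n$. Then $\hat\phi(y)\ge\beta T(y)\ge2a(n)$, which contradicts (4.7). Hence $F(w)>(1+\varepsilon)/(pn)$.

Because $K\ge n/2$, we have $T(q^*)=0$, and so $\hat\phi(q^*)=0$. Also $\|q^*\|^2\le pn$. Thus the problem obtained from $\hat\phi$ is consistent and has $f(w)\ge(1+\varepsilon)L\|\tilde x\|^2/(pn)^2$.

In both cases the first inequality of the theorem holds with $\eta=\varepsilon/4$. The second follows from Lemma 2.2. □

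**Remark 4.4.** The loss in Theorem 4.3 is at most a constant factor, as the basic scheme of Lan's method [9] shows. Let $f\in\mathcal F_1$, $l\ge\min f$, $y^0=z^0=0$ and $\gamma_k=2/(k+2)$. Put $x^k=(1-\gamma_k)y^k+\gamma_kz^k$. Let $z^{k+1}$ be the minimum-norm point $z$ with

$$f(x^i)+\langle\nabla f(x^i),z-x^i\rangle\le l\qquad(i\le k),$$

and put $y^{k+1}=(1-\gamma_k)y^k+\gamma_kz^{k+1}$. These constraint sets are nested and contain $S$, so $\sum_{k<n}\|z^{k+1}-z^k\|^2\le\|z^n\|^2\le\|\tilde x\|^2$. The descent lemma and convexity give

$$f(y^{k+1})-l\le(1-\gamma_k)(f(y^k)-l)+\frac L2\gamma_k^2\|z^{k+1}-z^k\|^2.$$

Hence $\|y^n\|\le\|\tilde x\|$ and $f(y^n)-l\le2L\|\tilde x\|^2/(n+1)^2$. Now take for $l$ the value reached by $n$ steps of OGM. Then $2n+1$ evaluations give (1.3) and a gap of at most $3L\|\tilde x\|^2/n^2$, without knowledge of $\min f$.

## 5 Conclusions

We compared deterministic methods that use $(f,\nabla f)$, in dimension $N\ge2n+3$ and, for the SFP, with $\|A\|\ge1$. When the minimum value is known to be zero, the Tikhonov norm bound is free: the optimal worst-case value of $f(w)/(L\|\tilde x\|^2)$ is $1/(2\tau_n^2)$ with or without it, and one run of Algorithm 3.1 attains this for every $n$. When the minimum value is unknown and $n$ is large, the norm bound costs a factor that is bounded above and bounded away from one.

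Our proof gives only a very small $\eta$, and the exact factor remains open. The lower bounds also do not cover randomized methods, or methods that use $P_C$, $P_Q$ and $A$ separately.

## References

[1] H. Attouch, A. Balhag, Z. Chbani and H. Riahi, Damped inertial dynamics with vanishing Tikhonov regularization: strong asymptotic convergence towards the minimum norm solution, *J. Differential Equations* 311 (2022) 29–58.

[2] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, *Inverse Problems* 18 (2002) 441–453.

[3] Y. Censor and T. Elfving, A multiprojection algorithm using Bregman projections in a product space, *Numer. Algorithms* 8 (1994) 221–239.

[4] Y. Drori, The exact information-based complexity of smooth convex minimization, *J. Complexity* 39 (2017) 1–16.

[5] Y. Drori and M. Teboulle, Performance of first-order methods for smooth convex minimization: a novel approach, *Math. Program.* 145 (2014) 451–482.

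[6] C. Guzmán and A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, *J. Complexity* 31 (2015) 1–14.

[7] Y. Haugazeau, *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes*, Thèse, Université de Paris, 1968.

[8] D. Kim and J.A. Fessler, Optimized first-order methods for smooth convex minimization, *Math. Program.* 159 (2016) 81–107.

[9] G. Lan, Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization, *Math. Program.* 149 (2015) 1–45.

[10] H.L. Li, X. He and Y.B. Xiao, Strong convergence without an eventual ball condition: inertial Tikhonov dynamics and a proximal-gradient algorithm, arXiv:2612.10930, 2026.

[11] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[12] C. Park, J. Park and E.K. Ryu, Factor-$\sqrt2$ acceleration of accelerated gradient methods, *Appl. Math. Optim.* 88 (2023) 77.

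[13] B. Qu and B. Liu, A gradient algorithm for finding minimum-norm solution of the split feasibility problem, *Pac. J. Optim.* 13 (2017) 355–364.

[14] Y. Shehu, Strong hierarchical selection for inertial forward–backward at the critical Tikhonov exponent, arXiv:2611.40145, 2026.

[15] W. Su, S. Boyd and E.J. Candès, A differential equation for modeling Nesterov's accelerated gradient method: theory and insights, *J. Mach. Learn. Res.* 17 (2016), no. 153, 1–43.

[16] H.K. Xu, Iterative methods for the split feasibility problem in infinite-dimensional Hilbert spaces, *Inverse Problems* 26 (2010) 105018.

[17] H. Zhang, L. Chen, J. Xu and J. Zhang, Functionally constrained algorithm solves convex simple bilevel problems, arXiv:2409.06530, 2024.
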